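# Finite-Horizon Predictors of Nearly Square-Root Order for Event-Triggered Consensus on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a closed-loop predictor for event-triggered consensus has to be. The predictor of Liu, Sun, Dou and Chen models all $N$ agents, so each packet carries $N$ state vectors. For identical linear agents with a gain $K=-cB^TP$, $c>0$, $P\succ0$, it is proved that on every weighted directed graph their prediction can be reproduced, with relative error $\varepsilon$ over a horizon $T$, by

$$O\Big(\sqrt{N\Lambda\,(\Lambda+\omega T+\ln(1/\varepsilon))}\Big),\qquad \Lambda=\ln(2N\kappa),$$

virtual agents. Here $\kappa\ge1$ bounds the product of the gain, the largest in-degree and $T$, and $\omega$ bounds the growth rate of an uncontrolled agent. Under the usual spanning-tree and Hurwitz conditions, the resulting protocol reaches consensus without Zeno behavior. For single integrators with $\kappa\ge N^8$ and $\varepsilon\le1/\kappa$, the bound, capped at $N$, is optimal in the worst case up to a constant factor, even among nonlinear predictors with continuous encoders.

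**Keywords:** Multi-agent systems, Event-triggered consensus, Predictor, Directed graphs, Model reduction

## 1 Introduction

Consensus under continuous communication is by now well understood. Integrator agents on directed graphs were treated in [1], and conditions for general linear agents were obtained in [2]. To save communication, event-triggered protocols were designed for integrators in [3, 4] and for general linear agents in [5]. In [6], a broadcast state was extrapolated between events by the open-loop model. Further results are surveyed in [7].

An open-loop model ignores the control input of the sender. Liu, Sun, Dou and Chen [8] therefore predicted this input by running the closed loop of the whole network, and observed far fewer events in a simulation. However, each of their packets contains $N$ state vectors, and a receiver runs one model of the network for every agent it hears. It is natural to ask whether a prediction of this quality really needs a model as large as the network.

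Exact prediction at one agent is governed by a minimal polynomial whose degree can be $N$ [9]. It was observed numerically in [10] that shorter data records often suffice to approximate the final value. For undirected graphs, low-rank estimates for Lyapunov equations give reduced models of polylogarithmic order [11, 12]. Such estimates deteriorate as the spectrum approaches the imaginary axis. The eigenvalues of a directed Laplacian lie in the sector $|\arg\lambda|\le\pi/2-\pi/N$ [13], and the directed ring attains its boundary. An estimate based on this sector alone gives no order below $N$. A hint of the scale $\sqrt N$ appears in [14], where the absorption time of a Markov chain with $N$ transient states was shown to have relative standard deviation at least $1/\sqrt N$. That result does not provide a reduced model.

In this paper, the dependence on $N$ is shown to be a square root, up to logarithmic factors.

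- For gains $K=-cB^TP$, the order stated in the abstract suffices on every directed graph (Theorem 1). No balance, normality or lower bound on the weights is needed. This appears to be the first bound for all directed graphs that is sublinear in $N$ and only logarithmic in $\kappa$.
- The reduced predictor can replace the full one in the packets of [8] and at their receivers (Theorem 2).
- For single integrators, order $\sqrt N$ is needed even at constant accuracy. When $\kappa\ge N^8$ and $\varepsilon\le1/\kappa$, the logarithmic factors are also sharp. For unstable agents, the term $\omega T$ cannot be dropped (Theorem 3).

The proof shows that a suitably scaled Laplacian has few phases, in the sense of [15], close to $\pm\pi/2$. It uses a determinant with nonnegative coefficients, studied for Eulerian digraphs in [16], and the Eremenko–Fryntov form [17] of Obrechkoff's inequality. The phases are then related to the matrix logarithm by a variant of the integral formulas in [18, 19]; a related majorization of phases appears in [20]. The versions needed here are proved below.

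Section 2 fixes the notation. Section 3 introduces the reduced predictor and proves the main lemmas, and Section 4 analyzes it. Section 5 gives the examples that establish the lower bounds. Conclusions are drawn in Section 6.

## 2 Notation and graph theory

The imaginary unit is $\iota$, and $x_+=\max\{x,0\}$. The vector of ones is $\mathbf 1$, the $i$th coordinate vector is $\mathbf e_i$, and $\otimes$ is the Kronecker product. The Euclidean and spectral norms are written $\|\cdot\|$. The $j$th largest singular value of $X$ is $\sigma_j(X)$, taken as zero if $j$ exceeds the size of $X$. For a square matrix, $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/(2\iota)$.

Let $X$ be real with $\operatorname{Re}X\succ0$. Its *phases* are the numbers $\varphi_j\in(-\pi/2,\pi/2)$ whose tangents are the eigenvalues of $(\operatorname{Re}X)^{-1}\operatorname{Im}X$. They are symmetric about zero, and they are unchanged by transposition and by real congruence. By Sylvester's law of inertia, $\operatorname{Im}X-\tan\varphi\,\operatorname{Re}X$ has exactly $\#\{j:\varphi_j>\varphi\}$ positive eigenvalues.

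The $N\ge2$ agents form a weighted directed graph with at least one edge. The weight $a_{ij}$ is positive if agent $i$ hears agent $j\ne i$, and zero otherwise. The Laplacian $\mathcal L$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $j\neq i$. Its $i$th row is $l_i$, and $d=\max_il_{ii}$. For $t\ge0$, the matrix $e^{-\mathcal Lt}$ is row stochastic.

**Lemma 1** (matrix-tree theorem, see [21]). *Let a $\nu\times\nu$ matrix have off-diagonal entries $-w_{pq}$ and row sums $w_{p0}$. Its determinant is the sum, over all spanning trees on $\{0,\dots,\nu\}$ directed toward $0$, of the product of the numbers $w_{pq}$ on the arcs of the tree.*

## 3 Design of the reduced-order predictor

The agents have dynamics

$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n. \tag{1}$$

The continuous protocol $u_i=K\sum_ja_{ij}(x_i-x_j)$ gives $\dot x=\mathcal Fx$, where $\mathcal F=I_N\otimes A+\mathcal L\otimes BK$.

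**Assumption 1.** $K=-cB^TP$ for some $c>0$ and $P\succ0$.

Fix $\omega\ge0$ with $A^TP+PA\preceq2\omega P$, and put $g=\|KB\|$. States are measured by $|x|=(x^TPx)^{1/2}$. For a vector $\xi$ with blocks $\xi_p\in\mathbb R^n$, put $|\xi|_\infty=\max_p|\xi_p|$.

**Remark 1.** Assumption 1 covers the Riccati design of [8]. It also covers every single-input gain with $KB<0$, including the numerical example of [8]: take $c=1$ and $P=I-BB^T/\|B\|^2-K^TK/(KB)$. For single integrators one can take $\omega=0$.

The predictor of [8] can be written as follows. Agent $i$ keeps a vector $\xi^i$ whose block $p$ estimates $x_p-x_i$, with $\xi^i_i=0$. It evolves by

$$\dot\xi^i_p=(\mathcal F\xi^i)_p-(\mathcal F\xi^i)_i, \tag{2}$$

and block $j$ is overwritten by $x_j-x_i$ whenever a packet arrives from agent $j$. At a triggering instant $t_0$, agent $i$ broadcasts $x_i(t_0)$ and $\xi=\xi^i(t_0)$. Its input and state are then predicted by

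$$\hat u_i(t)=(l_i\otimes K)e^{\mathcal F(t-t_0)}\xi,\qquad \dot{\hat x}_i=A\hat x_i+B\hat u_i,\quad \hat x_i(t_0)=x_i(t_0). \tag{3}$$

The reduced predictor uses real matrices $R_i$, $\tilde{\mathcal L}_i$ and $h_i$, of sizes $r\times N$, $r\times r$ and $1\times r$. The packet contains only $x_i(t_0)$ and $z=(R_i\otimes I_n)\xi$. The sender and its receivers compute

$$\tilde u_i(t)=(h_i\otimes K)e^{(I_r\otimes A+\tilde{\mathcal L}_i\otimes BK)(t-t_0)}z,\qquad \dot{\tilde x}_i=A\tilde x_i+B\tilde u_i,\quad \tilde x_i(t_0)=x_i(t_0). \tag{4}$$

Thus the network is replaced by $r$ virtual agents, whose couplings may have either sign. The protocol and the measurement error are

$$u_i=K\sum_ja_{ij}(\tilde x_i-\tilde x_j),\qquad e_i=\tilde x_i-x_i. \tag{5}$$

Agent $i$ is triggered at time $0$ and whenever $|e_i(t)|$ reaches $c_1e^{-\alpha t}$, where $c_1,\alpha>0$.

**Definition 1.** A *predictor of order $r$* consists of a continuous map $\xi\mapsto z\in\mathbb R^{rn}$ and an arbitrary rule that produces a trajectory $\tilde x_i$ from $z$ and $x_i(t_0)$. It is *$(T,\varepsilon)$-accurate* if $|\tilde x_i-\hat x_i|\le\varepsilon$ on $[t_0,t_0+T]$ whenever $\xi_i=0$ and $|\xi|_\infty\le1$.

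Fix $T>0$, $\varepsilon\in(0,1)$ and any $\kappa\ge\max\{1,gdT\}$. Define

$$\Lambda=\ln(2N\kappa),\qquad J=8\Lambda+3\omega T+\ln\frac1\varepsilon,\qquad k=\big\lceil\sqrt{N\Lambda J}\,\big\rceil,\qquad \gamma=\frac d\kappa. \tag{6}$$

Note that $\Lambda\ge\ln4$ and $\gamma gT\le1$.

Fix an agent $i$. Agents whose information cannot reach $i$ do not affect (3), so they are deleted. Let $\nu\le N$ agents remain, and keep the symbol $\mathcal L$ for their Laplacian. Then

$$\mu^T=\gamma\mathbf e_i^T(\gamma I+\mathcal L)^{-1}=\int_0^\infty\gamma e^{-\gamma t}\mathbf e_i^Te^{-\mathcal Lt}\,dt$$

is a probability vector with positive entries. Put

$$D=\operatorname{diag}(\mu),\quad M=D(I+\mathcal L/\gamma),\quad G=D^{-1/2}M^TD^{-1/2},\quad b=D^{-1/2}l_i^T. \tag{7}$$

The off-diagonal entries of $M$ are nonpositive, and

$$M\mathbf 1=\mu,\qquad M^T\mathbf 1=\mathbf e_i. \tag{8}$$

**Lemma 2.** *One has $\operatorname{Re}G\succeq I/2$, $\|G\|\le4\kappa$ and $\|b\|\le20\gamma\kappa^2$. The principal logarithm $Z=\log G$ is real, and $\|Z\|\le6\Lambda$.*

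**Proof.** By (8), the symmetric matrix $M+M^T-D$ has nonpositive off-diagonal entries and nonnegative row sums. It is therefore positive semidefinite, which gives $\operatorname{Re}G\succeq I/2$.

Again by (8), the absolute sums of row $p$ and of column $p$ of $M$ are at most $2M_{pp}\le4\kappa\mu_p$. The Cauchy–Schwarz inequality gives $|x^*My|\le4\kappa\|D^{1/2}x\|\|D^{1/2}y\|$, so $\|G\|\le4\kappa$. Moreover $b=\gamma(G-I)GD^{1/2}\mathbf 1$ and $\|D^{1/2}\mathbf 1\|=1$, which bounds $b$.

Finally,

$$Z=\int_0^\infty\Big[\frac{I}{1+y}-(G+yI)^{-1}\Big]dy. \tag{9}$$

Since $\|(G+yI)^{-1}\|\le2/(1+y)$, the integrand has norm at most $3/(1+y)$. It equals $(G-I)(G+yI)^{-1}/(1+y)$, so its norm is also at most $10\kappa/(1+y)^2$. Splitting at $1+y=10\kappa$ gives $\|Z\|\le3\ln(10\kappa)+1\le6\Lambda$. ∎

**Lemma 3.** *The phases of $G$ satisfy*

$$\sum_{j=1}^\nu\Big(\varphi_j-\frac\pi2+\delta\Big)_+\le\frac{N\delta^2}{2\pi},\qquad 0\le\delta\le\frac\pi2. \tag{10}$$

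**Proof.** The matrices $G$ and $M$ have the same phases. Diagonalizing $\operatorname{Re}M$ and $\operatorname{Im}M$ by a common congruence gives $\det M>0$ and

$$\chi(w):=\frac{\det(M+wM^T)}{\det M}=\prod_j\big(1+we^{-2\iota\varphi_j}\big)=\prod_j\big(1-we^{\iota\psi_j}\big),$$

where $|\psi_j|=\pi-2|\varphi_j|$. By (8), the row sums and the negated off-diagonal entries of $M+wM^T$ are polynomials in $w$ with nonnegative coefficients. By Lemma 1, so is $\chi$. Hence $|\chi(\rho e^{\iota\psi})|\le\chi(\rho)$ for $0<\rho<1$.

The sums $s_l=\sum_je^{\iota l\psi_j}$ are real, because the phases are symmetric. Therefore

$$0\le\ln\chi(\rho)-\ln|\chi(\rho e^{\iota\psi})|=-\sum_{l\ge1}\frac{\rho^l}{l}\,s_l(1-\cos l\psi).$$

Integration against $d\rho/\rho$ over $(0,1)$ yields $\sum_ls_l(1-\cos l\psi)/l^2\le0$. For $0\le\psi\le\pi$ and $|x|\le\pi$, one has the Fourier series

$$(\psi-|x|)_+=\frac{\psi^2}{2\pi}+\frac2\pi\sum_{l\ge1}\frac{1-\cos l\psi}{l^2}\cos lx.$$

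Summing over $x=\psi_j$ gives $\sum_j(\psi-|\psi_j|)_+\le\nu\psi^2/(2\pi)$, which is the inequality of [17] for $\chi$. Take $\psi=2\delta$. By the symmetry of the phases, the left side is then four times the left side of (10). ∎

For real $\tau$, define the normalized imaginary powers

$$V_\tau=e^{-\pi|\tau|/2}e^{\iota\tau Z}.$$

Then $V_{-\tau}=\overline{V_\tau}$, and $V_{\tau+\tau'}=V_\tau V_{\tau'}$ when $\tau$ and $\tau'$ have the same sign.

**Lemma 4.** *For every integer $1\le j\le N/2$ and every real $\tau$,*

$$\sigma_j(V_\tau)\le\exp\Big(-\frac{\pi j|\tau|}{2N}\Big). \tag{11}$$

**Proof.** Assume $j\le\nu$, since otherwise there is nothing to prove. Write $G=S+\iota H$, with $S=\operatorname{Re}G$ and $H=\operatorname{Im}G$. For $y>0$, the function $\Psi_y(u)=(H-uS+\iota yI)^{-1}$ is analytic and bounded by $1/y$ in the closed lower half-plane. The Poisson formula at $u=-\iota$ gives

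$$\frac1\pi\int_{\mathbb R}\Psi_y(u)\frac{du}{1+u^2}=-\iota(G^*+yI)^{-1}.$$

For real $u$, the spectral theorem gives

$$\operatorname{sgn}(H-uS)=\frac1\pi\int_0^\infty\big(\Psi_y(u)+\Psi_y(u)^*\big)dy,\qquad \int_0^\infty\|\Psi_y(u)+\Psi_y(u)^*\|\,dy\le\pi\nu.$$

Thus Fubini's theorem applies, and by (9),

$$\int_{\mathbb R}\operatorname{sgn}(H-uS)\frac{du}{1+u^2}=\iota\int_0^\infty\big[(G+yI)^{-1}-(G^*+yI)^{-1}\big]dy=2\operatorname{Im}Z.$$

Let $E_\varphi$ be the orthogonal projector onto the positive spectral subspace of $H-S\tan\varphi$. This matrix is singular for only finitely many $\varphi$, so the substitution $u=\tan\varphi$ gives

$$\operatorname{Im}Z=-\frac\pi2I+\int_{-\pi/2}^{\pi/2}E_\varphi\,d\varphi.$$

Let $W$ be an orthogonal projector of rank $j$, and put $\delta=\pi j/N$. For $\varphi\le\pi/2-\delta$, use $\operatorname{tr}(WE_\varphi)\le j$. For larger $\varphi$, use $\operatorname{tr}(WE_\varphi)\le\operatorname{rank}E_\varphi=\#\{l:\varphi_l>\varphi\}$. Lemma 3 then gives

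$$\operatorname{tr}(W\operatorname{Im}Z)\le j\Big(\frac\pi2-\delta\Big)+\frac{N\delta^2}{2\pi}=j\Big(\frac\pi2-\frac{\pi j}{2N}\Big). \tag{12}$$

Now let $X(\tau)=e^{-\iota\tau Z}X_0$, where $X_0$ has $j$ orthonormal columns. If $W_\tau$ is the orthogonal projector onto the range of $X(\tau)$, then

$$\frac d{d\tau}\ln\det(X^*X)=2\operatorname{tr}(W_\tau\operatorname{Im}Z).$$

Integrate using (12), and maximize over $X_0$. For $\tau\ge0$, the product of the $j$ largest singular values of $e^{-\iota\tau Z}$ is at most $\exp[\tau j(\pi/2-\pi j/(2N))]$. Taking the $j$th root proves (11) for $V_{-\tau}$, and complex conjugation proves it for $V_\tau$. ∎

Put

$$q=k/\Lambda,\qquad v=(I+G)^2G^{-1}b.$$

If $k>N/2$, let $\mathcal S=\mathbb R^\nu$. Otherwise, let $\mathcal S$ be spanned by

- the vectors $Z^jv$ for $0\le j<45k$, and
- the real and imaginary parts of the first $\min\{k,\nu\}$ left singular vectors of $V_q$.

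In both cases $\dim\mathcal S\le\min\{N,47k\}$. Let the columns of $Q$ be an orthonormal basis of $\mathcal S$, and put $\Pi=I-QQ^T$. For an entire function $F(\lambda)=\sum_j\lambda^jF_j$ with $n\times n$ coefficients, write $F[G]=\sum_jG^j\otimes F_j$.

**Lemma 5.** *If $F$ is entire and $\|F(\lambda)\|\le\beta$ for $\operatorname{Re}\lambda\ge0$, then*

$$\|(\Pi\otimes I_n)F[G](b\otimes I_n)\|\le8N\kappa e^{-J}\beta\|b\|. \tag{13}$$

**Proof.** If $k>N/2$, then $\Pi=0$. So assume $k\le N/2$. From $k^2\ge N\Lambda J$ it follows that

$$kq\ge NJ,\qquad k\ge J,\qquad 2q\le N.$$

Let $f(z)=F(e^z)e^z/(1+e^z)^2$. This function is analytic near the strip $|\operatorname{Im}z|\le\pi/2$. On that strip, $\|f(z)\|\le\beta/(2\cosh\operatorname{Re}z)$. Moving the contour to an edge of the strip shows that

$$\Phi(\tau)=\frac{e^{\pi|\tau|/2}}{2\pi}\int_{\mathbb R}f(x)e^{-\iota\tau x}dx$$

satisfies $\|\Phi(\tau)\|\le\beta/4$. By Fourier inversion and analytic continuation,

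$$f(z)=\int_{\mathbb R}e^{-\pi|\tau|/2}e^{\iota\tau z}\Phi(\tau)\,d\tau,$$

locally uniformly in the open strip. That strip contains the spectrum of $Z$. Substituting $Z$ in each entry and applying the result to $v$ gives

$$F[G](b\otimes I_n)=\int_{\mathbb R}(V_\tau v)\otimes\Phi(\tau)\,d\tau. \tag{14}$$

For $|\tau|\le q$, Lemma 2 gives $\|\tau Z\|\le6k$. The projector $\Pi$ removes the first $45k$ Taylor terms of $e^{\iota\tau Z}v$. Since $j!\ge(j/e)^j$ and $6e^2<45$,

$$\|\Pi V_\tau v\|\le\sum_{j\ge45k}\frac{(6k)^j}{j!}\|v\|\le\sum_{j\ge45k}e^{-j}\|v\|\le2e^{-J}\|v\|.$$

Next, the choice of $\mathcal S$ and Lemma 4 give $\|\Pi V_{\pm q}\|\le\sigma_k(V_q)\le e^{-J}$. For $|\tau|\ge q$, factor out $V_{\pm q}$ and apply Lemma 4 with $j=1$ to the other factor:

$$\|\Pi V_\tau v\|\le e^{-J}e^{-\pi(|\tau|-q)/(2N)}\|v\|.$$

Consequently,

$$\int_{\mathbb R}\|\Pi V_\tau v\|\,d\tau\le\Big(2+\frac4\pi\Big)Ne^{-J}\|v\|\le4Ne^{-J}\|v\|.$$

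By Lemma 2, $\|v\|=\|(G^{-1}+2I+G)b\|\le8\kappa\|b\|$. Inserting these bounds in (14) proves (13). ∎

## 4 Analysis of the reduced-order predictor

The main result can now be stated.

**Theorem 1.** *Let Assumption 1 hold. For every weighted directed graph, every agent $i$, every $T>0$ and every $\varepsilon\in(0,1)$, there is a predictor (4) of order*

$$r\le\min\Big\{N,\ 47\Big\lceil\sqrt{N\Lambda\big(8\Lambda+3\omega T+\ln(1/\varepsilon)\big)}\Big\rceil\Big\} \tag{15}$$

*such that, for all $\xi$,*

$$|\tilde x_i(t)-\hat x_i(t)|\le\varepsilon|\xi|_\infty,\qquad t_0\le t\le t_0+T. \tag{16}$$

*Its matrices $R_i$, $\tilde{\mathcal L}_i$ and $h_i$ depend only on the graph, on $i$, and on the numbers $\kappa$ and $J$.*

**Proof.** Take $t_0=0$. Put $\mathcal L'=D^{1/2}\mathcal LD^{-1/2}=\gamma(G^T-I)$, and choose

$$R_i=Q^TD^{1/2},\qquad \tilde{\mathcal L}_i=Q^T\mathcal L'Q,\qquad h_i=b^TQ. \tag{17}$$

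The matrix $R_i$ is padded with zero columns for the deleted agents. The bound (15) holds by the construction of $\mathcal S$.

Change the coordinates of every agent by $x\mapsto P^{1/2}x$. This does not affect (17). Now $|\cdot|$ is the Euclidean norm, $\operatorname{Re}A\preceq\omega I$, and $BK=-\Gamma$, where $\Gamma$ is symmetric, $\Gamma\succeq0$ and $\|\Gamma\|=g$. Put

$$\mathcal F'=I\otimes A-\mathcal L'\otimes\Gamma,\qquad \mathbf Q=Q\otimes I_n,\qquad \tilde{\mathcal F}=\mathbf Q^T\mathcal F'\mathbf Q,\qquad \beta=e^{\omega T+1}.$$

The matrix $\tilde{\mathcal F}$ is the system matrix in (4). By Lemma 2, $\operatorname{Re}\mathcal F'\preceq(\omega+\gamma g)I$, and the same bound holds for $\tilde{\mathcal F}$. Hence $\|e^{\tilde{\mathcal F}t}\|\le\beta$ and $\|e^{At}\|\le\beta$ on $[0,T]$.

Define

$$Y(t)=e^{\mathcal F'^Tt}(b\otimes I_n),\qquad \tilde Y(t)=e^{\tilde{\mathcal F}^Tt}\mathbf Q^T(b\otimes I_n),\qquad \xi'=(D^{1/2}\otimes I_n)\xi.$$

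Then $\|\xi'\|\le|\xi|_\infty$, and (3) and (4) give

$$B\hat u_i=-\Gamma Y^T\xi',\qquad B\tilde u_i=-\Gamma(\mathbf Q\tilde Y)^T\xi'. \tag{18}$$

Moreover $e^{\mathcal F'^Tt}=F_t[G]$, where

$$F_t(\lambda)=\exp\big[t\big(A^T+\gamma(1-\lambda)\Gamma\big)\big].$$

For $\operatorname{Re}\lambda\ge0$, the Hermitian part of $A^T+\gamma(1-\lambda)\Gamma$ is at most $(\omega+\gamma g)I$. Thus $\|F_t(\lambda)\|\le\beta$ for $0\le t\le T$. By Lemmas 2 and 5, the component $Y^\perp=(\Pi\otimes I_n)Y$ satisfies

$$\|Y^\perp(t)\|\le\eta:=160N\gamma\kappa^3\beta e^{-J},\qquad 0\le t\le T.$$

Let $X=\mathbf Q^TY-\tilde Y$. Since $Q^T\Pi=0$,

$$\dot X=\tilde{\mathcal F}^TX-\gamma(Q^TG\otimes\Gamma)Y^\perp,\qquad X(0)=0.$$

It follows that $\|X\|\le T\beta\cdot4\gamma\kappa g\,\eta\le4\kappa\beta\eta$. Therefore

$$\|Y-\mathbf Q\tilde Y\|\le\|Y^\perp\|+\|X\|\le5\kappa\beta\eta.$$

Finally, (18), variation of constants and $\gamma gT\le1$ give

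$$|\tilde x_i-\hat x_i|\le T\beta g\cdot5\kappa\beta\eta\,|\xi|_\infty\le800N\kappa^4\beta^3e^{-J}|\xi|_\infty=\frac{800e^3N\kappa^4}{(2N\kappa)^8}\,\varepsilon|\xi|_\infty.$$

The fraction is less than one because $N\ge2$ and $\kappa\ge1$. ∎

**Remark 2.** For single integrators with $K=-1$, the prediction extends to all times. Suppose that $e^{-\mathcal LT_0}$ at least halves the spread $\max_px_p-\min_px_p$ of every vector. Take $T=T_0\lceil\log_2(2/\varepsilon)\rceil$, and hold $\tilde x_i$ constant after the horizon. From then on, the full prediction stays in an interval of length $\varepsilon|\xi|_\infty$, so the error never exceeds $2\varepsilon|\xi|_\infty$. If $dT_0$ is polynomial in $N$, the order is $O(\sqrt N\ln(N/\varepsilon))$. Since $-\mathcal L$ is an arbitrary Markov generator, this is also a reduction theorem for continuous-time Markov chains with a fixed starting state.

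**Theorem 2.** *Let Assumption 1 hold, let the graph contain a directed spanning tree, and let $A+\lambda BK$ be Hurwitz for every nonzero eigenvalue $\lambda$ of $\mathcal L$. Let all agents use protocol (5) with the predictors of Theorem 1.*

*(i) For arbitrary initial states and estimates, there is no Zeno behavior, and $x_i(t)-x_j(t)\to0$ for all $i,j$.*

*(ii) Let $t_0$ be a triggering instant of agent $i$, and let $\hat x_i$ be the full prediction (3) from the same data. The agent is not triggered again in $(t_0,t_0+T]$ as long as*

$$|\hat x_i(t)-x_i(t)|<c_1e^{-\alpha t}-\varepsilon|\xi^i(t_0)|_\infty.$$

*(iii) Suppose that all initial estimates are exact, and put $\Delta=\max_{i,j}|x_i(0)-x_j(0)|$. If $3\kappa e^{(\omega+\alpha)T}\varepsilon\Delta<c_1$, then no event occurs in $(0,T]$.*

**Proof.** (i) Substituting (5) in (1) gives $\dot x=\mathcal Fx+(\mathcal L\otimes BK)e$. Hence the vector $y^i$ of true differences $x_p-x_i$ obeys (2), with an added forcing term that is linear in $e$.

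Suppose that events first accumulate at $t^*<\infty$. On $[0,t^*)$ one has $|e_j|\le c_1$ for all $j$, so $x$ and $u$ are bounded. Between updates, $\xi^i-y^i$ obeys a linear equation with bounded forcing. An update sets one of its blocks to zero, which does not increase its norm. By Gronwall's inequality, $\xi^i$ is bounded on $[0,t^*)$. So are $\tilde u_i$ and $\dot e_i=Ae_i+B(\tilde u_i-u_i)$.

Between two events of agent $i$, the error $|e_i|$ rises from zero to at least $c_1e^{-\alpha t^*}$. The inter-event times on $[0,t^*)$ therefore have a positive lower bound, a contradiction.

The matrix of (2), acting on the blocks $p\ne i$, is Hurwitz under the stated conditions [8, Lemma 3]. Since $e(t)\to0$, it follows that $y^i(t)\to0$.

(ii) This follows from (16) and the triangle inequality.

(iii) Let $x^\circ(t)=e^{\mathcal Ft}x(0)$. With exact estimates, the full prediction made at time $0$ is $\hat x_i=x_i^\circ$. Up to the earlier of $T$ and the first positive event time, (16) gives $|\tilde x_i-x_i^\circ|\le\varepsilon\Delta$ for all $i$. Thus $Bu_i$ differs from its value along $x^\circ$ by at most $2gd\varepsilon\Delta$, and $|x_i-x_i^\circ|\le2\kappa e^{\omega T}\varepsilon\Delta$. Hence

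$$|e_i|\le3\kappa e^{\omega T}\varepsilon\Delta<c_1e^{-\alpha T},$$

and no threshold is reached. ∎

The design for agent $i$ consists of three steps.

**Step 1.** Choose $T$ and $\varepsilon$, and compute (6) and (7).

**Step 2.** Compute $Z=\log G$ and an orthonormal basis $Q$ of $\mathcal S$.

**Step 3.** Form (17), and store $\tilde{\mathcal L}_i$ and $h_i$ at every agent that hears $i$.

**Remark 3.** As in [8], the design uses the Laplacian, and the sender keeps its own estimator (2). The reduction concerns the packets and the models run by the receivers. Theorem 2 does not assert that the two protocols have the same total number of events. The constant in (15) has not been optimized, and the explicit bound falls below $N$ only for very large networks.

## 5 Examples

Three explicit examples show that the bound cannot be substantially improved. In all of them $n=1$, $B=P=1$ and $K=-1$. The agents are numbered from $0$, and agent $0$ is the one to be predicted.

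**Theorem 3.** *The following lower bounds hold for every $(T,\varepsilon)$-accurate predictor of order $r$.*

*(i) Let $A=0$, $T=N$ and $\varepsilon<1/2$. On the directed path with unit weights, $r\ge\lfloor\sqrt N/4\rfloor$.*

*(ii) Let $A=0$, $T=1$, $\kappa\ge N^8$ and $\varepsilon\le1/\kappa$. There is a strongly connected graph with $d\le\kappa$ on which*

$$r\ge\Big\lfloor\frac1{16}\min\Big\{N,\sqrt{N\ln\kappa\,\ln(1/\varepsilon)}\Big\}\Big\rfloor. \tag{19}$$

*(iii) Let $A=1/2$, $T=N$ and $\varepsilon<1$. On the directed path with unit weights, $r\ge\lfloor N/16\rfloor$ for all sufficiently large $N$.*

In the range of (ii), one has $\Lambda=O(\ln\kappa)$ and $J=O(\ln(1/\varepsilon))$. Hence (15) and (19) have the same order.

**Proof.** Take $t_0=0$ and $x_0(0)=0$, so that $\hat x_0(t)=(e^{\mathcal Ft}\xi)_0$. The antipodal argument of [22] is used. Suppose that

$$\max_{[0,T]}|\hat x_0|>\varepsilon|\xi|_\infty \tag{20}$$

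for all nonzero $\xi$ in a real subspace of $\{\xi:\xi_0=0\}$ of dimension $\ell$. If $r<\ell$, the Borsuk–Ulam theorem gives a vector in this subspace, with $|\xi|_\infty=1$, such that $\xi$ and $-\xi$ have the same packet. One trajectory is then within $\varepsilon$ of both $\hat x_0$ and $-\hat x_0$, contradicting (20). Hence $r\ge\ell$.

The same conclusion holds for a complex subspace of complex dimension $\ell$, if (20) holds with $\sqrt2\,\varepsilon$. To see this, encode the real and imaginary parts separately.

(i) Agent $p$ hears agent $p+1$ for $p<N-1$. Then $\hat x_0(t)$ is the expectation of $\xi_{\min\{U_t,N-1\}}$, where $U_t$ is a Poisson variable with mean $t$. For $1\le j\le\lfloor\sqrt N/4\rfloor$, put

$$t_j=(4j-2)\sqrt N,\qquad I_j=\{p\in\mathbb Z:|p-t_j|<2\sqrt N\}.$$

These are disjoint subsets of $\{1,\dots,N-1\}$. By Chebyshev's inequality, $U_{t_j}\in I_j$ with probability at least $3/4$.

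Consider the vectors that are constant on each $I_j$ and zero elsewhere. If the largest modulus is attained on $I_j$, then $|\hat x_0(t_j)|\ge(3/4-1/4)|\xi|_\infty$. This proves (20).

(ii) Let $\ell$ be the right side of (19). Assume $\ell\ge1$, so that $N\ge16$. Put

$$m=\Big\lfloor\frac{N-1}\ell\Big\rfloor\ge\frac N{2\ell},\qquad \zeta=e^{2\pi\iota/m},\qquad h=\frac{\ln\kappa}{2\ell},\qquad \rho_j=\sqrt\kappa\,e^{jh}\quad(1\le j\le\ell).$$

Take $\ell$ disjoint rings of length $m$. In ring $j$, position $p$ hears position $p+1$ with weight $\rho_j\le\kappa$. Agent $0$ lies outside the rings and hears position $0$ of each with weight $\kappa/\ell$. The remaining agents are isolated for the moment.

The number $\lambda_j=\rho_j(1-\zeta)$ is an eigenvalue of $\mathcal L$. An eigenvector $v^j$ equals $1$ at agent $0$, equals $\ell(1-\lambda_j/\kappa)\zeta^p$ at position $p$ of ring $j$, and vanishes elsewhere. Here $|1-\lambda_j/\kappa|\le1$. For complex coefficients with $\max_j|z_j|=1$, put

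$$\xi=\sum_jz_j(v^j-\mathbf 1),\qquad f(t)=\sum_jz_je^{-\lambda_jt}.$$

Then $\xi_0=0$, $|\xi|_\infty\le2\ell$ and $\hat x_0(t)=f(t)-f(0)$.

By the Cauchy determinant formula (see [23]), the distance in $L^2(0,\infty)$ from $e^{-\lambda_jt}$ to the span of the other exponentials is

$$(2\operatorname{Re}\lambda_j)^{-1/2}\prod_{l\ne j}\Big|\frac{\lambda_j-\lambda_l}{\lambda_j+\bar\lambda_l}\Big|.$$

With $w=2\pi/(mh)$,

$$\Big|\frac{\lambda_j+\bar\lambda_l}{\lambda_j-\lambda_l}\Big|^2=1+\frac{\sin^2(\pi/m)}{\sinh^2((j-l)h/2)}\le1+\frac{w^2}{(j-l)^2}.$$

Also $\prod_{p\ge1}(1+w^2/p^2)=\sinh(\pi w)/(\pi w)\le e^{\pi w}$ and $\operatorname{Re}\lambda_j\le2\kappa$. Therefore

$$\|f\|_{L^2(0,\infty)}\ge\eta:=\frac{e^{-\pi w}}{2\sqrt\kappa},\qquad \pi w\le\frac{8\pi^2\ell^2}{N\ln\kappa}\le\frac13\min\Big\{N,\ln\frac1\varepsilon\Big\}.$$

Put $s=\kappa^{1/4}\ge N^2$. Then $\operatorname{Re}\lambda_j=2\rho_j\sin^2(\pi/m)\ge8s$, so $|f(t)|\le\ell e^{-8st}$. Moreover

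$$8\ell\sqrt\kappa\,e^{\pi w}\le s^3e^s\le e^{8s}.$$

Thus both $|f(1)|$ and $\|f\|_{L^2(1,\infty)}$ are at most $\eta/4$. It follows that $\max_{[0,1]}|f|\ge3\eta/4$. Some value of $f$ on $[0,1]$ therefore differs from $f(1)$ by at least $\eta/2$, and $\max_{[0,1]}|f-f(0)|\ge\eta/4$. Consequently,

$$\frac{\max_{[0,1]}|\hat x_0|}{|\xi|_\infty}\ge\frac{e^{-\pi w}}{16\ell\sqrt\kappa}\ge\varepsilon^{1/3}\kappa^{-5/8}\ge\kappa^{1/24}\varepsilon>\sqrt2\,\varepsilon.$$

By compactness, this strict inequality holds on the same subspace after a small change of $\mathcal L$. Replace $\mathcal L$ by $(1-\delta)\mathcal L+\delta\mathcal L_0$, where $\mathcal L_0$ is the Laplacian of a unit-weight ring through all agents and $\delta>0$ is small. The new graph is strongly connected and has $d\le\kappa$.

(iii) Put $p=\lfloor N/2\rfloor$ and $\ell=\lfloor N/16\rfloor$. Let $\xi$ be supported on $\{p,\dots,p+\ell-1\}$. For $1\le s\le2$,

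$$\hat x_0(ps)=e^{-ps/2}\frac{(ps)^p}{p!}f(s),\qquad f(s)=\sum_{j<\ell}\xi_{p+j}\frac{p^jp!}{(p+j)!}s^j.$$

By Stirling's bound, the factor in front of $f(s)$ is at least $e^{p/2-1}/\sqrt p$. Some coefficient of $f$ has modulus at least $2^{-\ell}|\xi|_\infty$.

Bernstein's inequality [23] states that a polynomial of degree at most $\ell$, bounded by one on $[-1,1]$, is bounded by $(|y|+\sqrt{|y|^2+1})^\ell$ at every complex $y$. Apply it with $y=2s-3$ and $|s|=1$. By Cauchy's estimate, every coefficient of $f$ has modulus at most $11^\ell\max_{[1,2]}|f|$. Hence

$$\max_{[0,N]}|\hat x_0|\ge\frac{e^{p/2-1}}{22^\ell\sqrt p}\,|\xi|_\infty.$$

Since $(\ln22)/16<1/4$, the factor on the right tends to infinity with $N$. This proves (20) for large $N$. ∎

## 6 Conclusion

The order of the closed-loop predictor in event-triggered consensus has been studied on arbitrary directed graphs. For gains $K=-cB^TP$ and bounded $\omega T$, a predictor of order $\sqrt N$, up to factors logarithmic in $N$, $\kappa$ and $1/\varepsilon$, reproduces the prediction of the full network over the horizon $T$. Under the usual conditions it preserves consensus and excludes Zeno behavior. For single integrators with $\kappa\ge N^8$ and $\varepsilon\le1/\kappa$, the optimal worst-case order is

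$$\Theta\Big(\min\Big\{N,\sqrt{N\ln\kappa\,\ln(1/\varepsilon)}\Big\}\Big).$$

Two questions remain open: the exact logarithmic factors at constant accuracy, and how to construct the predictor without knowledge of the Laplacian.

## References

[1] Olfati-Saber, R., & Murray, R. M. (2004). Consensus problems in networks of agents with switching topology and time-delays. *IEEE Transactions on Automatic Control*, 49(9), 1520–1533.

[2] Ma, C. Q., & Zhang, J. F. (2010). Necessary and sufficient conditions for consensusability of linear multi-agent systems. *IEEE Transactions on Automatic Control*, 55(5), 1263–1268.

[3] Dimarogonas, D. V., Frazzoli, E., & Johansson, K. H. (2012). Distributed event-triggered control for multi-agent systems. *IEEE Transactions on Automatic Control*, 57(5), 1291–1297.

[4] Seyboth, G. S., Dimarogonas, D. V., & Johansson, K. H. (2013). Event-based broadcasting for multi-agent average consensus. *Automatica*, 49(1), 245–252.

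[5] Zhu, W., Jiang, Z. P., & Feng, G. (2014). Event-based consensus of multi-agent systems with general linear models. *Automatica*, 50(2), 552–558.

[6] Yang, D., Ren, W., Liu, X., & Chen, W. (2016). Decentralized event-triggered consensus for linear multi-agent systems under general directed graphs. *Automatica*, 69, 242–249.

[7] Nowzari, C., Garcia, E., & Cortés, J. (2019). Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica*, 105, 1–27.

[8] Liu, X., Sun, J., Dou, L., & Chen, J. (2017). Event-triggered consensus for linear continuous-time multi-agent systems based on a predictor. arXiv:1702.07536.

[9] Sundaram, S., & Hadjicostis, C. N. (2007). Finite-time distributed consensus in graphs with time-invariant topologies. In *Proceedings of the American Control Conference* (711–716).

[10] O'Clery, N., Yuan, Y., Stan, G.-B., & Barahona, M. (2018). Global network prediction from local node dynamics. arXiv:1809.00409.

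[11] Penzl, T. (2000). Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems & Control Letters*, 40(2), 139–144.

[12] Beckermann, B., & Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38(4), 1227–1248.

[13] Dmitriev, N., & Dynkin, E. (1946). On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 10, 167–184.

[14] Aldous, D., & Shepp, L. (1987). The least variable phase type distribution is Erlang. *Stochastic Models*, 3(3), 467–473.

[15] Wang, D., Chen, W., Khong, S. Z., & Qiu, L. (2020). On the phases of a complex matrix. *Linear Algebra and its Applications*, 593, 152–179.

[16] Murasugi, K., & Stoimenow, A. (2003). The Alexander polynomial of planar even valence graphs. *Advances in Applied Mathematics*, 31(2), 440–462.

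[17] Eremenko, A., & Fryntov, A. (2016). Remarks on the Obrechkoff inequality. *Proceedings of the American Mathematical Society*, 144(2), 703–707.

[18] Frenkel, P. E. (2023). Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 7, 1102.

[19] Cheng, H.-C., & Liu, P.-C. (2025). Error exponents for quantum packing problems via an operator layer cake theorem. arXiv preprint.

[20] Zhao, D., Ringh, A., Qiu, L., & Khong, S. Z. (2022). Low phase-rank approximation. *Linear Algebra and its Applications*, 639, 177–204.

[21] Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, 3(3), 319–329.

[22] DeVore, R. A., Howard, R., & Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 469–478.

[23] Borwein, P., & Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. New York: Springer.
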